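\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\KL}{\operatorname{KL}}

\title{The Space Complexity of Noise-Tolerant Moment Estimation\\ with Arbitrary Frequency Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-augmented algorithms for frequency moments are usually built around a heavy-hitter oracle. We ask how much space an \emph{arbitrary} prediction of the frequencies can save. We model the prediction as any distribution over frequency vectors. The algorithm must tolerate a change of each frequency by an $\eta$ fraction of its value plus its predicted root mean square. We show that one sketch, which receives a single score per item, is nearly optimal for every such distribution. If any one-pass algorithm with $S$ bits has expected relative error $\eps$ and tolerance $\eta$, then the sketch has error $O(\eps/\eta)$ and tolerance $\eta/2$ with $S\cdot\poly(\log n,1/\eps)$ bits, on streams of polynomial length. This holds for $\ell_p$ norms and $(k,p)$-cascaded norms with $k,p\ge2$, and for all $2$-convex nestings of symmetric norms of constant depth. The sketch keeps its guarantee under every time-decay function. For $F_p$ with $p>2$, we obtain an explicit formula for the space--error tradeoff that depends only on the marginals of the normalized frequencies.

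Two further results need no tolerance assumption. We characterize the additive error achievable under every quadratically convex promise. We also determine, up to polylogarithmic factors, the space needed for cascaded norms with $k\ge p\ge2$ and a heavy-hitter oracle.
\end{abstract}

\section{Introduction}
A stream of insertions to a universe $[n]$ defines a frequency vector $x$. One of the first questions asked about streams was how many bits are needed to approximate the moment $F_p=\|x\|_p^p$~\cite{AMS99}. For $p>2$ and constant accuracy, the answer is $\widetilde\Theta(n^{1-2/p})$~\cite{BJKS04,CKS03,IW05}.\footnote{The notation $\widetilde O$ and $\widetilde\Theta$ hides factors polylogarithmic in the universe size and the stream length.} For the $(k,p)$-cascaded norm of an $n\times d$ matrix with $k\ge p\geq 2$, it is $\widetilde\Theta(n^{1-2/k}d^{1-2/p})$~\cite{JW09}. These bounds apply to an algorithm that knows nothing about its input in advance.

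\paragraph{Learning-augmented algorithms.}
Hsu et al.~\cite{HIKV19} proposed giving the algorithm a learned oracle that identifies heavy hitters. Jiang et al.~\cite{JLL20} showed that such an oracle lowers the space for $F_p$ to $\widetilde O(n^{1/2-1/p})$, and that this is tight for their oracle. They also gave an upper bound for cascaded norms. Cohen, Geri and Pagh~\cite{CGP20} obtained upper bounds from noisy per-item frequency estimates, and from assumptions on the shape of the frequency vector. Each of these works first fixes a kind of advice and then designs an algorithm for it.

\paragraph{Time-decay streams.}
In a time-decay stream, the weight of an update falls with its age~\cite{CS03}. The sliding window~\cite{DGIM02} is the best-known example. Nagawanshi et al.~\cite{NPW26} carried the algorithms of~\cite{JLL20} over to sliding windows and to polynomial and exponential decay. They assume an oracle that knows the heavy hitters of every suffix, and they use smoothness properties of the estimated function. They also discuss how to learn the oracle from a distribution over frequency vectors.

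These results leave open which prediction one should ask for. A trained model may know much more than a list of heavy hitters, for instance the joint distribution of all the frequencies. \emph{Given an arbitrary prediction, what is the least space in which the norm can be estimated, and which algorithm attains it?} The existing lower bounds use hard instances built for one oracle, so they do not answer this question.

\paragraph{Our results.}
An exact prediction could simply contain the answer, so the question needs a notion of prediction error. We describe a prediction by a distribution $\calD$ over vectors $x$ of norm one, and we let $\sigma_j$ be the root mean square of $x_j$ plus $1/n$. An algorithm has \emph{tolerance} $\eta$ if it must handle every stream whose rescaled frequency vector $v$ satisfies $|v_j-x_j|\le\eta(x_j+\sigma_j)$ for all $j$. Our algorithm, the \emph{score sketch}, sees only one number $\lambda_j$ per item, which can be rounded to $O(\log\log n)$ bits in the polynomial parameter range. It works for every decay function, even one chosen after the stream.
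\begin{itemize}[leftmargin=20pt]
\item \emph{Arbitrary predictions} (Theorem~\ref{thm:main}). Fix any $\calD$ and any $2$-convex cascade of symmetric norms of constant depth. Suppose some one-pass algorithm has $S$ bits, tolerance $\eta$ and expected relative error $\eps$. Then the score sketch has tolerance $\eta/2$ and error $O(\eps/\eta)$ with $S\cdot\poly(\log n,1/\eps)$ bits. The competing algorithm may be nonlinear and may depend on $\calD$ in any way.
\item \emph{$F_p$ frequency} (Theorem~\ref{thm:fp}). For $p>2$ and constant $\eta$, the best error achievable with $S$ bits is
\[
\miss(S)=\inf_{\tau\ge0}\Big\{\sum_j\E\big[x_j^p\,\one\{x_j>\tau_j\}\big]\ :\ \sum_j\sigma_j^2\tau_j^{p-2}\le S\Big\},
\]
up to a constant factor, an additive $\eps$, and a $\poly(\log n,1/\eps)$ factor in $S$. Thus, up to these factors, a tolerant algorithm gains nothing from knowing how the normalized frequencies are correlated.
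\item \emph{Worst-case promises} (Theorem~\ref{thm:promise}). Suppose the prediction places the vector in a downward-closed, quadratically convex set. Then the score sketch is nearly optimal for additive error, with no tolerance assumption. Heavy-hitter thresholds and $\ell_q$ bounds on groups of items, for $q\ge2$, are promises of this kind.
\item \emph{$(k,p)$-cascaded norm} (Theorem~\ref{thm:cascaded}). For $k\ge p\ge2$ and the oracle of~\cite{JLL20,NPW26}, we give matching upper and lower bounds. The earlier upper bound is tight when $d\ge n^{p/k}$. We improve it by a polynomial factor when $k>p$ and $d\le n^{p/k-\Omega(1)}$.
\end{itemize}

\begin{table}[!htb]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Task & Prediction & Space Bound & Reference\\ \midrule
$F_p$ & heavy hitters & $\widetilde\Theta(n^{1/2-1/p})$ & \cite{JLL20,NPW26}\\
$F_p$, tolerant & any distribution & both bounds, via $\miss(S)$ & Theorem~\ref{thm:fp}\\
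$2$-convex cascades, tolerant & any distribution & both bounds, via $H_\eta(S)$ & Theorem~\ref{thm:main}\\
Cascades, additive error & quadratic promise & both bounds, via $H_\calK(S)$ & Theorem~\ref{thm:promise}\\ \midrule
$(k,p)$-cascaded norm & heavy hitters & $\widetilde O(T^{1-2/p}n^{2/p-2/k})$ & \cite{JLL20,NPW26}\\
$(k,p)$-cascaded norm & heavy hitters & $\widetilde\Theta(T^{1-2/p}\min\{T,n\}^{2/p-2/k})$ & Theorem~\ref{thm:cascaded}\\
\bottomrule
\end{tabular}
\caption{Our results and earlier bounds. Here $T=d^{1/2}n^{1-p/2k}$.}
\end{table}

The lower bounds are for one pass over an undecayed stream in adversarial order, with frequencies on a large enough polynomial scale. A particular decay function may make the problem easier. Our predictions concern frequencies and not arrival times, so they do not cover the next-occurrence oracle of~\cite{SSM24}. As in the earlier work, we do not charge for storing the oracle. We also do not bound running time or optimize the dependence on $\eps$. A remark after Theorem~\ref{thm:fp} shows that the term $\sigma_j$ in the tolerance cannot be dropped.

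\paragraph{Our techniques.}
Both bounds are expressed through the weighted norm $\|y\|_\lambda^2=\sum_j\lambda_jy_j^2$. The score sketch recovers the norm of the input except for a part $y$ with small $\|y\|_\lambda$. It combines precision sampling~\cite{AKO11} with the level-set method~\cite{IW05,BBC17}. For time decay it uses heavy hitters on sliding windows~\cite{BO07,BGL18}, as was done for symmetric norms in~\cite{BWZ21}, and the decomposition of a decay function into windows~\cite{CS03}.

The main difficulty is to build a hard instance out of a distribution about which we know nothing. Suppose every affordable choice of scores loses a significant part of the input. A separating hyperplane then gives a single \emph{random} part $y$ that is significant on average and has $\E y_j^2\ll\sigma_j^2$ for every $j$. We cut $y$ into pieces and hide them among pieces of independent copies of $y$. The copies add up to a perturbation that the algorithm must tolerate. Each piece is an entire vector, which lets the argument handle arbitrary correlations.

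The hiding step is a vector-valued, multi-scale form of the needle problem~\cite{AMOP08,LZ23,BGL24}, and we give a short direct proof of it. The overall picture has a precedent in statistics, where diagonal linear estimators are nearly minimax over quadratically convex sets~\cite{DLM90}.

\section{Preliminaries}
\textbf{The time-decay model.}
A stream is a sequence of at most $m$ items from $[n]$, where $n\ge2$. A \emph{decay function} is any non-increasing $w:\mathbb N\to[0,1]$. If the stream is $i_1,\dots,i_t$, then its decayed vector is
\[
f^w_j=\sum_{s:\,i_s=j}w(t-s+1).
\]
The choice $w\equiv1$ gives the ordinary frequency vector $f$. The stream and $w$ are independent of the algorithm's coins.

An \emph{$S$-bit algorithm}, with $S\geq1$, has at most $2^S$ states between updates. It has free private coins and a free read-only random string. Its transitions and its output may depend arbitrarily on the prediction. Inequalities, products, powers and roundings of vectors are coordinatewise.

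\paragraph{The functions to compute.}
A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates.

\begin{definition}[Cascades]
Take a rooted tree whose leaves are $[n]$, all at depth $D$. Give each internal node $u$ a symmetric norm $N_u$ on its children, with $N_u(e_1)=1$. Evaluating the tree from the leaves up defines a norm $N$, which we call a \emph{cascade}. It is \emph{$2$-convex} if $z\mapsto N(\sqrt z)^2$ is convex on $\R^n_{\ge0}$.
\end{definition}

Throughout, $D$ is a constant. Every cascade is monotone and satisfies $\|x\|_\infty\le N(x)\le\|x\|_1$. The $\ell_p$ norm is a cascade of depth one. The $(k,p)$-cascaded norm $(\sum_i(\sum_j|X_{ij}|^p)^{k/p})^{1/k}$ is a cascade of depth two. Both are $2$-convex when $k,p\ge2$. For constant $p$, estimating $\ell_p$ and estimating $F_p$ are equivalent up to a constant factor in the error.

\paragraph{The learning-augmented framework.}
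A prediction is any side information about the normalized frequency vector. We condition on it and work with the resulting distribution.

\begin{definition}[Predictions and tolerance]
A \emph{prediction} is a finitely supported distribution $\calD$ on $\{x\ge0:N(x)=1\}$. For $0<\eta\le1/4$, let
\[
\sigma_j=(\E x_j^2)^{1/2}+1/n,\qquad B_\eta(x)=\{v\ge0:|v-x|\le\eta(x+\sigma)\}.
\]
Fix a scale $M$. The \emph{error} of an algorithm with output $\widehat N$ is
\[
\err_\eta=\E_{x\sim\calD}\ \sup\ \E\min\{1,\,|\widehat N-N(f)|/N(f)\}.
\]
The supremum is over streams with $f/M\in B_\eta(x)$, and the inner expectation is over the algorithm's coins. The error \emph{under decay} is defined with $f^w$ in place of $f$ and with the supremum also taken over $w$.
\end{definition}

If $N$ is $2$-convex, then Jensen's inequality gives $N(\sqrt{\E x^2})\le1$. Also $N(\one/n)\le1$. Hence
\begin{equation}\label{eq:sigma}
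N(\sigma)\le2,\qquad\text{and}\qquad 1/4\le N(v)\le2\quad\text{for all }v\in B_\eta(x).
\end{equation}

We take $0<\eps<1/2$ and write $P=(\eps^{-1}\log(nm))^{c}$, where $c$ is a large enough constant depending on $D$, and on $p$ where it appears. The lower bounds assume $m\ge2nM$ and $M\ge(n/\eps\eta)^{C}$ for a large absolute constant $C$, with $\eta$ omitted when there is no tolerance. They hold even if the algorithm knows $M$. The upper bounds hold for every $M$ and do not need to know it.

\section{Algorithm and Analysis for General Time-Decay Models}
The guarantee of the score sketch holds on every input, whatever the quality of the scores.

\begin{theorem}[Score sketch]\label{thm:sketch}
Let $N$ be a cascade, let $S\ge1$, and suppose an oracle supplies scores $\lambda\in[1/U,U]^n$. There is a one-pass algorithm using $S\cdot(\eps^{-1}\log(nmU))^{O(D)}$ bits with the following property. For every stream and every decay function $w$ revealed after the stream, let $v=f^w$. With probability at least $1-\eps$, the output satisfies
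\[
(1-\eps)\min\big\{N(v-y):0\le y\le v,\ \|y\|_\lambda^2\le\|v\|_\lambda^2/S\big\}\ \le\ \widehat N\ \le\ N(v).
\]
\end{theorem}

\subsection{Point queries under decay}
\begin{lemma}\label{lem:point}
Suppose an oracle supplies $c\in[1/U,U]^n$, and let $0<\alpha<1$. There is a one-pass algorithm using $\alpha^{-2}\eps^{-1}\poly\log(nmU/\eps)$ bits such that, with probability at least $1-\eps$, the following holds. For every $w$ and every $j$, writing $v=f^w$, it returns $\hat v_j\ge0$ with
\[
(1-\eps)\big(v_j-\alpha\|cv\|_2/c_j\big)\le\hat v_j\le v_j.
\]
\end{lemma}
\begin{proof}
An exponential histogram~\cite{DGIM02} uses $O(\eps^{-1}\log^2m)$ bits. For every suffix, it gives an underestimate within a factor $1-\eps$ of the number of recorded arrivals in that suffix. If $\alpha^{-2}\ge n$, we keep one histogram per item and combine the suffixes as in the last step below. Otherwise we proceed as follows. Round each $c_j$ to a power of two, which costs a factor of two in $\alpha$. Let $f^{s:t}$ be the frequency vector of positions $s,\dots,t$, and let $\nu(s,t)=\|cf^{s:t}\|_2$. In this proof $m$ denotes the actual length of the stream.

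\emph{Checkpoints.} At each time $s$, start an AMS sketch~\cite{AMS99} and a CountSketch~\cite{CCF04} of $cf^{s:t}$. By a union bound over all intervals, we may assume that they always give an estimate $\tilde\nu\in[\nu,2\nu]$ and estimate every coordinate within $\beta\nu$. Each pair of sketches uses $\beta^{-2}\poly\log(nmU/\eps)$ bits.

Whenever three consecutive surviving start times $s<s'<s''$ satisfy $\tilde\nu(s'',t)\ge\tilde\nu(s,t)/2$, delete $s'$. Then $O(\log(mU))$ start times survive. Suppose that $s$ and $s''>s+1$ are consecutive survivors at the end. At the time $t$ when they became consecutive, we had $\nu(s,t)\le4\nu(s'',t)$. Therefore
\[
\nu(s,m)\le\nu(s,s''-1)+\nu(s'',m)\le5\nu(s'',m).
\]
So for every $r\in[m]$ there is a final survivor $s\le r$ with $\nu(s,m)\le5\nu(r,m)$.

\emph{Tracking.} Call $j$ \emph{tracked} at time $t$ if, for some survivor $s$, the estimate of $c_jf_j^{s:t}$ is at least $2\beta\tilde\nu(s,t)$. The true value is then at least $\beta\nu(s,t)$, so each survivor accounts for at most $\beta^{-2}$ tracked items. For each tracked item, keep a histogram of its arrivals from the step at which it last became tracked.

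Fix $r$ and its survivor $s$. Once $c_jf_j^{s:t}\ge5\beta\nu(s,m)$, item $j$ stays tracked until the end. So the histogram misses at most $25\beta\nu(r,m)/c_j$ arrivals of $j$ in $[r,m]$. This gives estimates $\hat f^r_j\ge0$ with
\[
(1-\eps)\big(f_j^{r:m}-25\beta\nu(r,m)/c_j\big)\le\hat f^r_j\le f_j^{r:m}.
\]

\emph{Decay.} Since $w$ is non-increasing, $v=\sum_ra_rf^{r:m}$ for coefficients $a_r\ge0$ determined by $w$. Return $\hat v=\sum_ra_r\hat f^r$. Split the indices $r$ into $O(\log(mU))$ groups, within each of which $\nu(r,m)$ varies by a factor of at most two. If $r^*$ is the largest index in a group $G$, then $v\ge(\sum_{r\in G}a_r)f^{r^*:m}$. Hence $\sum_{r\in G}a_r\nu(r,m)\le2\|cv\|_2$. Taking $\beta$ to be a small constant times $\alpha/\log(mU)$ finishes the proof.
\end{proof}

\subsection{The score sketch}
\begin{algo}\label{alg}
Let $L=\lceil\log_2n\rceil$. Let $\kappa=\Theta(\log(n/\eps))$ be even and at least $\max\{4,D\}$. Put $K=\lceil32\kappa/\eps^2\rceil$ and $A=4KL$.
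\begin{enumerate}
\item Give each non-root node $u$ a \emph{rank} $r_u\in\{0,\dots,L\}$ with $\Pr[r_u\ge\ell]=2^{-\ell}$. The ranks are $\kappa$-wise independent. Let $R_u$ be the sum of the ranks on the path from the root to $u$, including $u$.
\item Run Lemma~\ref{lem:point} with $c_j^2=\lambda_j2^{R_j}$ and $\alpha^2=\eps/(SA^D(L+1)^D)$.
\item Given $w$, set $z_j=\hat v_j$ at each leaf. Then process each internal node $u$ from the bottom up. For $s>0$ and $0\le\ell\le L$, let
\begin{align*}
C_\ell(s)&=\#\{\text{children }i\text{ of }u:r_i\ge\ell,\ z_i\ge s\},\\
\hat n(s)&=\max\{2^\ell C_\ell(s):\ell=0\text{ or }C_\ell(s)\ge K\}.
\end{align*}
Let $\hat z$ be the sorted vector that has $\lceil\hat n(s)/(1+\eps)\rceil$ entries of size at least $s$, for every $s>0$. Truncate it or pad it with zeros to the number of children, and set $z_u=N_u(\hat z)$.
\item Output the value at the root.
\end{enumerate}
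\end{algo}

The function $\hat n$ is a non-increasing, left-continuous step function, so $\hat z$ is well defined.

\begin{proof}[\textbf{Finalizing the proof of Theorem~\ref{thm:sketch}}]
The space bound follows from Lemma~\ref{lem:point}. For a node $u$, let $\phi_u(t)$ be the least value of its subtree on $v-y$, over $0\le y\le v$ with $\|y\|_\lambda^2\le t$. This function is non-increasing, and $\phi_u(0)$ is the true value of the subtree. Put $\gamma=\|v\|_\lambda^2/(SA^D)$. We show that with probability $1-3\eps$, every node $u$ of height $h$ satisfies
\begin{equation}\label{eq:ind}
(1-2\eps)^{h+1}\,\phi_u(A^h\gamma2^{-R_u})\le z_u\le\phi_u(0).
\end{equation}
At the root this is the theorem, after dividing $\eps$ by $O(D)$.

\emph{Leaves.} We have $\E2^{r_u}\le L+1$. By Markov's inequality, $\alpha^2\|cv\|_2^2\le\gamma$ with probability at least $1-\eps$. Since $\phi_j(t)=\max\{0,v_j-\sqrt{t/\lambda_j}\}$, Lemma~\ref{lem:point} gives \eqref{eq:ind} for $h=0$.

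\emph{The sampling event.} For a node of height $h\geq1$, consider the sets of children of the form
\[
I=\{i:\phi_i(t)\ge s\},\qquad s>0,\quad t\in\{0\}\cup\{A^{h-1}\gamma2^{-\rho}:\rho=0,\dots,DL\}.
\]
Over all nodes there are $\poly(n)$ such sets, and they do not depend on the ranks. For such a set and a level $\ell$, let $X=\#\{i\in I:r_i\ge\ell\}$ and $\mu=2^{-\ell}|I|$. A sum of $\kappa$-wise independent indicators satisfies $\Pr[|X-\mu|\ge a]\le8((\kappa\mu+\kappa^2)/a^2)^{\kappa/2}$~\cite{BR94}. By a union bound, with probability at least $1-\eps$ all these sets and levels satisfy
\begin{equation}\label{eq:conc}
|X-\mu|\le(\eps/2)\max\{\mu,K\}.
\end{equation}
Assume this, and assume \eqref{eq:ind} for the children of $u$.

\emph{Upper bound.} Take $I=\{i:\phi_i(0)\ge s\}$, so that $C_\ell(s)\le X$. If $X\ge K$, then \eqref{eq:conc} gives $X\le(1+\eps)\mu$. Also $C_0(s)\le|I|$. Hence $\lceil\hat n(s)/(1+\eps)\rceil\le|I|$ for every $s$. So $\hat z$ is dominated by the sorted vector of true values, and $z_u\le\phi_u(0)$.

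\emph{Lower bound.} Put $t=A^{h-1}\gamma2^{-R_u}$ and $\psi_i(\ell)=(1-2\eps)^h\phi_i(t2^{-\ell})$. Then $\psi_i$ is non-decreasing and $z_i\ge\psi_i(r_i)$. For $1\le\ell\le L$, let $T_\ell$ consist of the $2K2^\ell$ children with the largest $\psi_i(\ell)$, or of all children if there are fewer. In particular, $T_L$ contains every child. Define $\ell_i=\min\{\ell\ge0:i\in T_{\ell+1}\}$. Then
\[
\sum_i2^{-\ell_i}\le\sum_{\ell=0}^{L-1}2^{-\ell}|T_{\ell+1}|\le A.
\]
Let $\psi^*=(\psi_i(\ell_i))_i$. Combining the minimizers of the $\phi_i(t2^{-\ell_i})$, each supported in its own subtree, gives
\begin{equation}\label{eq:combine}
N_u(\psi^*)\ge(1-2\eps)^h\phi_u(At).
\end{equation}

Fix $s>0$ such that $J=\{i:\psi^*_i\ge s\}$ is nonempty. Let $\ell=\max_{i\in J}\ell_i$, and let $I=\{i:\psi_i(\ell)\ge s\}$, which contains $J$. Every $i\in I$ with $r_i\ge\ell$ has $z_i\ge s$, so $C_\ell(s)\ge X$. If $\ell=0$, then $\hat n(s)\ge|J|$. If $\ell\ge1$, then the child attaining the maximum lies in $I$ but not in $T_\ell$. Hence $|I|\ge2K2^\ell$, and \eqref{eq:conc} gives $C_\ell(s)\ge(1-\eps/2)\mu\ge K$. In both cases, $\hat z$ has at least $(1-2\eps)|J|$ entries of size at least $s$.

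The sum of the $q$ largest entries of a nonnegative vector $a$ is $\int_0^\infty\min\{q,\#\{i:a_i\ge s\}\}\,ds$. So for every $q$, this sum is at least as large for $\hat z$ as for $(1-2\eps)\psi^*$. By Ky Fan's dominance principle~\cite{Bha97}, the same comparison holds for every symmetric norm. Together with \eqref{eq:combine}, this proves \eqref{eq:ind} for $u$.
\end{proof}

\section{Hiding a Random Vector from an Arbitrary Algorithm}
All our lower bounds come from the next lemma. It says that a random vector $Y$ can be hidden under noise of size $b$ if the second moments of $Y$ are much smaller than $b^2/S$. Nothing is assumed about the dependence between the coordinates of $Y$.

\begin{lemma}\label{lem:hide}
Let $0<\delta<1/2$ and $R\ge1$. Put $K=\lceil\log_2(2n/\delta)\rceil$ and $L=\lceil\log_2(RK)\rceil$. Let $b\in\R^n$ satisfy $b_j\ge2RK$ for all $j$. Let $Y$ be a finitely supported random vector with
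\[
0\le Y\le Rb\qquad\text{and}\qquad\E Y_j^2\le\frac{\delta^2b_j^2}{8K^2LS}\quad\text{for all }j.
\]
From $Y$ and independent randomness, one can generate streams $\Pi_0,\Pi_1$ with frequency vectors $f^0,f^1$, and a vector $g$, such that:
\begin{enumerate}[label=(\roman*)]
\item $0\le g\le Y$, \ $g\le f^1\le f^0+g$, \ and $\E[g\mid Y]\ge Y/2-b$;
\item $\Pr[f^0\le b]\ge1-\delta$;
\item for every $S$-bit algorithm, the total variation distance between its states after $\Pi_0$ and after $\Pi_1$, given $Y$ and its random string, has expectation at most $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a=b/K$ and $G=\lceil LS/\delta^2\rceil$. For $1\le\ell\le L$, the \emph{level-$\ell$ batch} of a vector $y$ inserts $\lfloor y_j/2^\ell\rfloor$ copies of each item $j$ with $2^{\ell-1}a_j<y_j\le2^\ell a_j$.

The stream $\Pi_0$ has $2^\ell$ \emph{rounds} for each level $\ell$. A round at level $\ell$ consists of the level-$\ell$ batches of $G2^\ell$ fresh independent copies of $Y$. The stream $\Pi_1$ is obtained by modifying each round independently with probability $1/2$. The modification replaces a uniformly random batch of the round by the level-$\ell$ batch of $Y$ itself. Let $g$ be the total of these replacement batches.

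\emph{Part (i).} The first two claims are immediate. If $Y_j\le a_j$, then $Y_j/2-b_j\le0$. Otherwise $Y_j$ belongs to exactly one level $\ell$, because $Y_j\le2^La_j$. In that case
\[
\E[g_j\mid Y]=2^{\ell-1}\lfloor Y_j/2^\ell\rfloor\ge Y_j/2-2^L\ge Y_j/2-b_j.
\]

\emph{Part (ii).} Each batch adds at most $a_j$ to coordinate $j$. The number of batches of $\Pi_0$ that contain $j$ is a sum of independent indicators, with mean at most
\[
\sum_\ell G4^\ell\Pr[2^{\ell-1}a_j<Y_j\le2^\ell a_j]\le4G\,\E Y_j^2/a_j^2\le1.
\]
It therefore reaches $K$ with probability at most $1/K!\le\delta/n$. Now take a union bound over $j$.

\emph{Part (iii).} Fix the random string. Consider a round at level $\ell$, with independent batches $B_1,\dots,B_\mu$, where $\mu=G2^\ell$. Fix the state $s$ at the start of the round, and let $Z$ be the state at its end. Let $Q_s$ be the law of $Z$. Let $Q_{s,y}$ be its law when a random batch is replaced by the batch of $y$. By convexity of relative entropy and independence of the batches,
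\[
\E_Y\KL(Q_{s,Y}\,\|\,Q_s)\le\frac1\mu\sum_{i=1}^\mu I(Z;B_i)\le\frac{H(Z)}\mu\le\frac S\mu.
\]
Any two distributions $Q,Q'$ with average $\bar Q$ satisfy the identity
\[
\KL(Q\,\|\,\bar Q)+\KL(Q'\,\|\,\bar Q)+2\KL(\bar Q\,\|\,Q)=\KL(Q'\,\|\,Q).
\]
Hence $\E_Y\KL\big(Q_s\,\|\,\tfrac12(Q_s+Q_{s,Y})\big)\le S/\mu$ for every $s$.

Given $Y=y$, the states between rounds form a Markov chain. Its kernels are $Q_s$ under $\Pi_0$ and $\frac12(Q_s+Q_{s,y})$ under $\Pi_1$. Apply the chain rule with the $\Pi_0$ chain as the first argument. Each term is then averaged over the law of $s$ under $\Pi_0$, which does not depend on $y$. So the relative entropy between the two chains, averaged over $Y$, is at most
\[
\sum_{\ell=1}^L2^\ell\cdot\frac S{G2^\ell}=\frac{LS}G\le\delta^2.
\]
Pinsker's inequality and Jensen's inequality complete the proof.
\end{proof}

\section{The Space Complexity with Arbitrary Predictions}

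\subsection{Arbitrary distributions}
For scores $\lambda\ge0$, we measure how much of the norm can be lost with a part of weighted length one, and then optimize the scores subject to a budget:
\begin{align*}
\gap_\lambda(v)&=\max\{N(v)-N(v-y):0\le y\le v,\ \|y\|_\lambda\le1\},\\
H_\eta(S)&=\inf_{\lambda\ge0:\ \|\sigma\|_\lambda^2\le S}\ \E_{x\sim\calD}\ \max_{v\in B_\eta(x)}\gap_\lambda(v).
\end{align*}
The function $H_\eta$ is non-increasing in $S$.

\begin{theorem}[Optimality for every prediction]\label{thm:main}
Let $N$ be a $2$-convex cascade, let $\calD$ be any prediction, and let $S\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For suitable scores, the score sketch uses $SP$ bits and has $\err_\eta\le4H_\eta(S)+\eps$, even under decay.
\item Every $S$-bit algorithm has $\err_\eta\ge\frac\eta{32}H_{\eta/2}(SP)-\eps$, even without decay.
\end{enumerate}
In particular, if some $S$-bit algorithm has $\err_\eta\le\eps$, then the score sketch has $\err_{\eta/2}=O(\eps/\eta)$ under decay with $SP^2$ bits.
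\end{theorem}

The link between the two bounds is the following duality. Call a finitely supported law of $(x,v,y)$ a \emph{strategy} if $x\sim\calD$, $v\in B_{\eta/2}(x)$ and $0\le y\le v$.

\begin{lemma}\label{lem:dual}
For every $\Gamma>0$, there is a strategy with
\[
\E[N(v)-N(v-y)]\ge H_{\eta/2}(\Gamma)\qquad\text{and}\qquad\E y_j^2\le2\sigma_j^2/\Gamma\quad\text{for all }j.
\]
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the set of vectors $(\Gamma\,\E y_j^2/\sigma_j^2)_j$ over the strategies that satisfy the first inequality. It is convex, since strategies can be mixed.

For a probability vector $\pi$, the scores $\lambda_j=\Gamma\pi_j/\sigma_j^2$ have $\|\sigma\|_\lambda^2=\Gamma$. For each $x$, choose the $v$ and $y$ that attain the maxima in the definition of $H_{\eta/2}$ for these scores. This strategy satisfies the first inequality and has $\|y\|_\lambda\le1$. So some $z\in\mathcal C$ has $\langle\pi,z\rangle\le1$.

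If $\mathcal C$ were disjoint from $(-\infty,2)^n$, a separating hyperplane would give a probability vector $\pi$ with $\langle\pi,z\rangle\ge2$ for all $z\in\mathcal C$. This is a contradiction.
\end{proof}

\begin{proof}[\textbf{Finalizing the proof of Theorem~\ref{thm:main}}]
\emph{Part (a).} If $S\ge n$, keep one histogram per item. Otherwise, take scores that attain $H_\eta(S)$ within $\eps$, and add $1/n$ to each. This does not increase $\gap_\lambda$. It gives $\|\sigma\|_\lambda^2\le S+4\le5S$ and $1/n\le\lambda_j\le5n^3$.

Every $v\in B_\eta(x)$ satisfies $v\le2(x+\sigma)$, and $\E\|x\|_\lambda^2\le\|\sigma\|_\lambda^2$. By Markov's inequality, with probability at least $1-\eps$ over $x$, all $v\in B_\eta(x)$ have $\|v\|_\lambda^2\le80S/\eps$. Run Theorem~\ref{thm:sketch} with $80S/\eps$ in place of $S$. Its guarantee is invariant under scaling, so for $v=f^w/M$ it gives
\[
(1-\eps)\big(N(v)-\gap_\lambda(v)\big)\le\widehat N/M\le N(v).
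\]
Since $N(v)\ge1/4$, the error is at most $4H_\eta(S)+O(\eps)$. Rescale $\eps$ to finish.

\emph{Part (b).} Take the strategy of Lemma~\ref{lem:dual} for $\Gamma=SP$, and write $H=H_{\eta/2}(\Gamma)$. Put
\[
\beta=\eps\eta/12,\qquad\delta=\eps/3,\qquad Y=M\eta y/4,\qquad b=M\beta\sigma.
\]
By \eqref{eq:sigma} we have $y_j\le2$, so $Y\le Rb$ for $R=6n/\eps$. Also $\E Y_j^2\le18b_j^2/(\eps^2\Gamma)$. Thus Lemma~\ref{lem:hide} applies, by our assumptions on $P$ and $M$.

For $i\in\{0,1\}$, give the algorithm $\Pi_i$ followed by a stream with frequency vector $\lceil Mv\rceil$. Let $\mathcal E$ be the event $f^0\le b$. On $\mathcal E$, both final frequency vectors, divided by $M$, lie between
\[
v\qquad\text{and}\qquad v+2\beta\sigma+\eta y/4.
\]
We have $y\le v\le\frac98(x+\sigma)$ and $2\beta\le\eta/6$. So this whole range is contained in $B_\eta(x)$.

Let $o_i$ be the output divided by $M$ and clipped to $[0,2]$. On a stream whose rescaled vector is in $B_\eta(x)$, the distance from $o_i$ to the true rescaled norm is at most twice the truncated relative error. Using $N(\sigma)\le2$ and $\Pr[\mathcal E]\ge1-\delta$, we obtain
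\begin{align*}
\E o_0&\le\E N(v)+4\beta+2\err_\eta+2\delta,\\
\E o_1&\ge\E N(v+g/M)-2\err_\eta-2\delta.
\end{align*}
By Jensen's inequality and Lemma~\ref{lem:hide}(i), and then by convexity of $t\mapsto N(v+ty)$,
\[
\E N(v+g/M)\ \ge\ \E N(v+\eta y/8)-2\beta\ \ge\ \E N(v)+\frac\eta8H-2\beta.
\]
Given $(x,v,y)$, the two streams end with the same suffix. So Lemma~\ref{lem:hide}(iii) gives $\E o_1-\E o_0\le2\delta$. Combining these inequalities yields $\eta H/8\le4\err_\eta+6\beta+6\delta$, which proves (b).
\end{proof}

\subsection{\texorpdfstring{$F_p$}{Fp} frequency for \texorpdfstring{$p>2$}{p>2}}
For $F_p$, the quantity $H_\eta$ reduces to the function $\miss$ of the introduction. One chooses a ceiling $\tau_j$ for each item and pays $\sigma_j^2\tau_j^{p-2}$ in space. The error is the expected share of $F_p$ held by the items that exceed their ceilings.

\begin{theorem}\label{thm:fp}
Let $N=\|\cdot\|_p$ for a constant $p>2$, and let $\calD$ be any prediction. For suitable scores, the score sketch uses $SP$ bits and has $\err_\eta\le O_p(\miss(S))+\eps$ under decay. Every $S$-bit algorithm has $\err_\eta\ge\frac\eta{32p}\miss(SP)-\eps$.
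\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show the following for all $\eta\le1/4$, with $C_p$ a constant depending on $p$:
\[
H_\eta(S)\ge\miss(S)/p\qquad\text{and}\qquad H_\eta(C_pS/\eps^2)\le C_p(\miss(S)+\eps).
\]

For the first inequality, take scores $\lambda$ with $\|\sigma\|_\lambda^2\le S$ and put $\tau_j=\lambda_j^{1/(p-2)}$. Choose $v=x$ and $y_j=x_j\one\{x_j>\tau_j\}$. Then $\|y\|_\lambda^2\le\|y\|_p^p\le1$, and
\[
N(x)-N(x-y)=1-(1-\|y\|_p^p)^{1/p}\ge\|y\|_p^p/p.
\]
Taking expectations proves the claim.

For the second inequality, take ceilings $\tau$ of cost at most $S$ and put $\lambda_j=(\tau_j+\sigma_j)^{p-2}/\eps^2$. Since $\|\sigma\|_p\le2$, we have $\|\sigma\|_\lambda^2=O_p(S/\eps^2)$. Let $v\in B_\eta(x)$, $0\le y\le v$ and $\|y\|_\lambda\le1$. By convexity and \eqref{eq:sigma},
\[
N(v)-N(v-y)\le4^{p-1}\sum_jv_j^{p-1}y_j.
\]
If $x_j\le\tau_j+\sigma_j$, then $v_j\le4(\tau_j+\sigma_j)$. By Cauchy--Schwarz, these coordinates contribute at most $\|v\|_p^{p/2}\,(4^{p-2}\eps^2\|y\|_\lambda^2)^{1/2}=O_p(\eps)$ to the sum. Every other coordinate has $x_j>\tau_j$ and $v_j\le4x_j$. These contribute at most $4^p\sum_jx_j^p\one\{x_j>\tau_j\}$. Taking expectations finishes the proof.
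\end{proof}

\begin{remark}[The additive term in the tolerance is necessary]
Split $[n]$ into two fixed halves. Let $x$ be proportional to $\one_W+n^{1/p}e_J$, where $W$ is one of the halves chosen at random and $J$ is uniform in the other. Then $\sigma_j^2=\Theta(n^{-2/p})$, so $\miss(S)=\Omega(1)$ unless $S=\Omega(n^{1-2/p})$.

Now suppose that only perturbations with $|v_j-x_j|\le\eta x_j$ were allowed. The total counts of the two halves would then reveal $W$ and $v_J$. Counting $O_p(\eps^{-2})$ random items in each half would estimate the rest of the norm. So polylogarithmic space would suffice for constant $\eps$.
\end{remark}

\subsection{Worst-case promises}
We now drop both the distribution and the tolerance.

\begin{definition}[Quadratic promises]
A \emph{quadratic promise} is a compact set $\calK\subseteq\{x\ge0:N(x)\le1\}$ that contains $\one/n$, is downward closed, and is such that $\{x^2:x\in\calK\}$ is convex.
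\end{definition}

Such a set is itself convex, because the mean of two vectors is at most their root mean square. For an example, intersect the unit ball of $\ell_p$, $p\ge2$, with any constraints $\sum_ja_jx_j^q\le1$ that have $a\ge0$ and $q\ge2$ and that admit $\one/n$. Define
\[
H_\calK(S)=\inf_{\lambda\ge0:\ \max_{x\in\calK}\|x\|_\lambda^2\le S}\ \max\{N(y):y\in\calK,\ \|y\|_\lambda\le1\}.
\]

\begin{theorem}\label{thm:promise}
Let $N$ be any cascade and let $\calK$ be a quadratic promise.
\begin{enumerate}[label=(\alph*)]
\item For suitable scores, the score sketch uses $SP$ bits and, whenever $f^w/M\in\calK$, estimates $N(f^w)$ within $(H_\calK(S)+\eps)M$ with probability at least $1-\eps$.
\item Suppose an $S$-bit algorithm estimates $N(f)$ within $\Delta M$, with probability at least $2/3$, whenever $f/M\in\calK$. Then $\Delta\ge H_\calK(SP)/8-\eps$.
\end{enumerate}
\end{theorem}
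\begin{proof}
\emph{Part (a).} As before, we may assume $S\le n$. Take nearly optimal scores and add $1/n$ to each. They then lie in a polynomial range, and $\|x\|_\lambda^2\le2S$ on $\calK$. Apply Theorem~\ref{thm:sketch} with $2S$ in place of $S$. After dividing by $M$, every $y$ in its minimum lies in $\calK$ and has $\|y\|_\lambda\le1$. The claim follows from $N(v-y)\ge N(v)-N(y)$.

\emph{Part (b).} Write $\Gamma=SP$ and $H=H_\calK(\Gamma)$. Consider the convex sets
\[
\operatorname{conv}\{y^2:y\in\calK,\ N(y)\ge H\}\qquad\text{and}\qquad\{z\in\R^n:z\le x^2/\Gamma\text{ for some }x\in\calK\}.
\]
The first is nonempty and compact, and the second is closed. If they were disjoint, some nonzero $\lambda\ge0$ would separate them strictly. Scale it so that $\max_{x\in\calK}\|x\|_\lambda^2=\Gamma$. Then every $y\in\calK$ with $N(y)\ge H$ would have $\|y\|_\lambda>1$, which contradicts the definition of $H$. So there are $\sigma\in\calK$ and a finitely supported random $y\in\calK$ with $N(y)\ge H$ and $\E y^2\le\sigma^2/\Gamma$.

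Put $\beta=\delta=\eps/5$. Take the median of $O(\log(1/\delta))$ copies of the algorithm, divide it by $M$, and clip it to $[0,1]$. Under the promise, the expected error is now at most $\Delta+\delta$. Apply Lemma~\ref{lem:hide} to this algorithm with
\[
Y=My/2,\qquad b=M\beta(\sigma+\one/n),\qquad R=n/\beta.
\]
Since $\calK$ is convex and downward closed, both streams obey the promise when $f^0\le b$. Also $N(b/M)\le2\beta$. So the outputs $o_0,o_1$ on the two streams satisfy
\begin{align*}
\E o_0&\le2\beta+\Delta+2\delta,\\
\E o_1&\ge\E N(g/M)-\Delta-2\delta\ \ge\ H/4-2\beta-\Delta-2\delta.
\end{align*}
These expectations differ by at most $\delta$, which gives $\Delta\ge H/8-\eps$.
\end{proof}

\subsection{\texorpdfstring{$(k,p)$}{(k,p)}-cascaded norms}
Finally, we return to the oracle of~\cite{JLL20,NPW26}. The input is an $n\times d$ matrix, and $T=d^{1/2}n^{1-p/2k}$. For the matrix $X$ being queried, the oracle reports whether an entry is \emph{heavy}, meaning $X_{ij}^p\ge\|X\|_p^p/T$. On a sliding window, a suffix-compatible oracle in the sense of~\cite{NPW26} provides this information. The known upper bound is
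\[
\widetilde O(S_0),\qquad\text{where}\qquad S_0=n^{1-\frac1k-\frac p{2k}}d^{\frac12-\frac1p}=T^{1-2/p}n^{2/p-2/k}.
\]

\begin{theorem}\label{thm:cascaded}
Fix constants $k\ge p\ge2$ and $0<\eps\le1/3$. With this oracle, on streams of large enough polynomial length, the one-pass space needed for a $(1\pm\eps)$-approximation of the $(k,p)$-cascaded norm with probability $0.99$ is
\[
\widetilde\Theta(S_1),\qquad\text{where}\qquad S_1=T^{1-2/p}\min\{T,n\}^{2/p-2/k}.
\]
The upper bound holds for entrywise insertions under every decay function, with the oracle referring to the decayed matrix. The lower bound holds without decay.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Normalize so that $N(X)=1$. By H\"older's inequality,
\[
\|X\|_p^p\le n^{1-p/k}\qquad\text{and}\qquad\|X\|_2^2\le n^{1-2/k}d^{1-2/p}.
\]
So every light entry is at most $\theta$, where $\theta^p=n^{1-p/k}/T$. The light part of any row has $\ell_p$ norm at most $\rho$, where $\rho^p=\min\{1,d\theta^p\}=\min\{1,T/n\}$. Give heavy entries the score $\eps^{-2}$, and give light entries the score $\eps^{-k}\rho^{k-p}\theta^{p-2}$.

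Let $0\le y\le X$ with $\|y\|_\lambda\le1$, and split it into its heavy part $y'$ and its light part $y''$. Then
\[
N(y')\le\|y'\|_2\le\eps\qquad\text{and}\qquad N(y'')^k\le\rho^{k-p}\theta^{p-2}\|y''\|_2^2\le\eps^k.
\]
Hence $N(y)\le2\eps$.

It remains to bound $\|X\|_\lambda^2$. There are at most $T$ heavy entries, and they lie in at most $\min\{T,n\}$ rows. Their $p$-th powers therefore sum to at most $\min\{T,n\}^{1-p/k}$, so their squares sum to at most $S_1$. The light entries contribute at most
\[
\eps^{-k}\rho^{k-p}\theta^{p-2}n^{1-2/k}d^{1-2/p}=\eps^{-k}S_0\min\{1,T/n\}^{(k-p)/p}\le\eps^{-k}S_1,
\]
because $(k-p)/p\ge2/p-2/k$. Theorem~\ref{thm:sketch} with $S=O(\eps^{-k}S_1)$ now gives the upper bound, after rescaling $\eps$.

\emph{Lower bound.} We may assume $T\ge26^p$. Fix a submatrix with $n'=\min\{n,\lfloor T/26^p\rfloor\}$ rows and $d'=\lfloor T/(26^pn')\rfloor\le d$ columns. It has $q=n'd'=\Theta(T)$ entries. Its all-ones matrix has norm $h=(n')^{1/k}(d')^{1/p}\le q^{1/p}$.

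Apply Lemma~\ref{lem:hide} on these entries with $\delta=0.01$, $b=M\one$ and $Y=24hMe_J$, where $J$ is a uniformly random entry and $M$ is a large polynomial. The lemma applies unless $S=\widetilde\Omega(q/h^2)$, and $q/h^2=\Theta(S_1)$. After either stream, insert $M$ copies of every entry of the submatrix.

When $f^0\le b$, both final matrices satisfy $\|X\|_p^p\le(26M)^pq\le M^pT$. So in both cases the oracle marks exactly the submatrix. On the same event, the norm after $\Pi_0$ is at most $2hM$. After $\Pi_1$ it is at least $g_J$, where $g_J\le24hM$ and $\E g_J\ge11hM$. So it is at least $6hM$ with probability more than $1/4$. A correct algorithm thus outputs more than $3hM$ with probability at most $0.02$ after $\Pi_0$, and at least $0.23$ after $\Pi_1$. This contradicts Lemma~\ref{lem:hide}(iii).
\end{proof}

\end{document}
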